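# Federated Learning Based on Radial Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds federated learning needs when $P$ of $m$ devices are active at random in each round and local computation is free. This is the setting of FedDyn (Acar et al., 2021), which takes $\tilde O(m/P+L/\mu)$ rounds for $L$-smooth, $\mu$-strongly convex losses. We give a method that takes

$$\tilde O\Big(\frac mP+\Big(1+\frac{\sqrt m}{P}\Big)\sqrt{\frac\delta\mu}\Big)$$

rounds, where $\delta\le L$ bounds the difference in curvature between each device loss and the global loss. Earlier bounds for general convex losses either have $L$ in place of $\delta$, or have $\sqrt{m/P}+m^{3/4}/P$ in place of $1+\sqrt m/P$. The new bound improves on the better of the two by a factor of up to $m^{1/4}$. For every $P$, it is optimal up to logarithms among zero-respecting methods. The main tool is a dynamic regularizer that averages each device's loss along rays from the server model.

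## 1 Introduction

Acar et al. (2021) proposed to judge federated learning (FL) by its communication and to let devices solve local problems exactly. In their model, a server minimizes the average $\ell$ of $m$ device losses $L_k$, and it hears from $P$ random devices per round. Their main theorem gives FedDyn a round complexity of $\tilde O(m/P+L/\mu)$ for strongly convex losses. After $T$ rounds, it gives rates $O(\sqrt{m/P}/T)$ for convex losses and $O((m/P)/T)$ for nonconvex losses.

*Two Speedups.* Later work accelerated these rates in two ways. The first uses the convexity of each device loss to reduce the cost of sampling to a factor $1+\sqrt m/P$. The second uses local computation to replace the smoothness constant $L$ by any $\delta$ such that

$$\|\nabla (L_k-\ell)(x)-\nabla (L_k-\ell)(y)\|\le\delta\|x-y\|\qquad\text{for all }k,x,y.\tag{1}$$

Convex $L$-smooth losses always satisfy (1) with $\delta=L$, and $\delta$ can be far smaller. The condition does not restrict how far apart the device minimizers are. To our knowledge, the two speedups have not been combined for general convex losses.

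| Method | Rounds, omitting logarithms and an additive $m/P$ |
|---|---|
| FedDyn (Acar et al., 2021; Dai & Yan, 2026) | $L/\mu$ |
| 5GCS (Grudzień et al., 2023); minibatch Point-SAGA (Condat & Richtárik, 2024) | $\sqrt{m/P}\,\sqrt{L/\mu}$ |
| Minibatch Katyusha (Allen-Zhu, 2017) | $(1+\sqrt m/P)\sqrt{L/\mu}$ |
| AccSVRS (Lin et al., 2023) with cohorts (Wang, 2026) | $(\sqrt{m/P}+m^{3/4}/P)\sqrt{\delta/\mu}$ |
| **This paper, upper and lower bound** | $(1+\sqrt m/P)\sqrt{\delta/\mu}$ |

*Radial Regularization.* We combine the speedups by changing the function that each device works with. The new function is a weighted average of the device's linearization error along the segment from the server model to the current point. Its curvature controls its gradient, so a local minimization damps the noise from device sampling.

**Contributions.**

- We introduce FedRay, a method with stateless devices that uses only random participation.
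- We prove the last row of the table and its convex counterpart under the assumptions on the losses made by Acar et al. A bound for weakly convex losses follows.
- We give a lower bound that matches the strongly convex rate up to logarithms for every $P$.

**Related Work.** FedDyn is equivalent to minibatch Point-SAGA (see Dai & Yan, 2026), so the second row of the table applies to it. In terms of $L$ alone, Katyusha's total number of queries is essentially optimal, even with proximal oracles (Woodworth & Srebro, 2016).

Similarity was exploited under full participation by DANE (Shamir et al., 2014), and optimally by Kovalev et al. (2022). With sampling, Khaled & Jin (2023) and Lin et al. (2023) need $\tilde O(m+m^{3/4}\sqrt{\delta/\mu})$ communications, and Wang (2026) treats general $P$. These results use weaker, mean-square versions of (1), for which $m^{3/4}$ is tight. Lin et al. leave the complexity under (1) itself to future work. We determine it, up to logarithms, for smooth convex devices.

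For quadratic losses, our rate can be obtained by running Katyusha in the norm given by one device's Hessian plus a multiple of $\delta I$. The difficulty lies in Hessians that vary. Bregman variance reduction (Dragomir et al., 2021) handles these without acceleration and under an additional regularity condition. We assume nothing beyond Lipschitz gradients.

Several of our components are borrowed:

- The anchor gradient comes from SVRG (Johnson & Zhang, 2013), and the local step from DANE.
- Separate device samples for gradients and local solves appear in Li et al. (2019) and Wang (2026).
- The inner loop combines accelerated stochastic approximation (Lan, 2012) with recursive regularization (Allen-Zhu, 2018).
- The outer loop follows Monteiro & Svaiter (2013), with our regularizer acting like Katyusha's negative momentum. Random points on segments are used by Cutkosky et al. (2023).
- Lemma 5 adapts the stability argument for exp-concave losses of Koren & Levy (2015).

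The new ingredients are the radial surrogate, the noise bound it yields, and the cancellation of its bias across epochs.

## 2 Method

We minimize $\ell=\frac1m\sum_{k\in[m]}L_k$ over $\mathbb R^d$, where each $L_k$ is $L$-smooth and (1) holds. In each round, a uniformly random set of $P$ devices is active, independently of the past. The server sees their identities, sends each at most three vectors and a scalar, and receives at most one vector from each. Write

$$D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .$$

For now, let each $L_k$ be convex and let $\ell$ be $\mu$-strongly convex, with minimizer $\theta_*$ and minimum $\ell_*$. Increasing $\delta$ if necessary, assume $\delta\ge\mu$.

**FedRay Method.** Let $\beta=1/(8\log(8L/\mu))$. For $s\in(0,1]$, define

$$W(s)=\tfrac18(1-s)^2s^{-\beta},\qquad \omega_0=W'',\qquad \omega=\omega_0+2\cdot\mathbf 1_{[1/2,1]}.$$

Given the server model $\theta$, the *radial surrogates* are

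$$h_k(x)=\int_0^1\omega(s)\,D_{L_k}\big(\theta+s(x-\theta),\theta\big)\,ds,\qquad h=\frac1m\sum_k h_k.\tag{2}$$

Device $k$ can evaluate $h_k$ and $\nabla h_k$ once it receives $\theta$. The server uses three operations.

- A *sweep* repeats one query until every device has answered it. This gives an exact gradient of $\ell$ or $h$.
- A *batch* of size $B$ at $y$ returns $v=\frac1B\sum_{b=1}^B\nabla h_{i_b}(y)$ with independent uniform indices $i_b$. It takes $\lceil B/P\rceil$ rounds. In each round, the server draws up to $P$ independent uniform labels from $[m]$ and maps the distinct labels to active devices by a uniformly random injection.
- A *local step* takes one round. For a convex isotropic quadratic $q$, a uniformly chosen active device $j$ returns

$$\mathrm{Step}(y,v,q)=\arg\min_x\Big[h_j(x)-\langle\nabla h_j(y)-v,x\rangle+q(x)+\frac\alpha2\|x-y\|^2\Big].\tag{3}$$

For (3), the device needs $\theta$, $y$, $v+\nabla q(y)$ and the curvature of $q$.

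Set $\alpha=3\delta$, $\gamma=\beta/324$ and $\Lambda=\log(8mL/\mu)$. Let $J$ be the largest integer with $4^J\le\max\{1,\min\{m/\Lambda^4,\alpha/\mu\}\}$, and put

$$\rho=\frac{\alpha}{4^J},\qquad \rho_r=4^r\rho,\qquad \tau=\sqrt{\frac\mu\rho}\le1,\qquad N_r=64\cdot2^{J-r},\qquad B_r=\Big\lceil\frac{2^{16}\,4^r(J+1)^2N_r}{\gamma^2}\Big\rceil .$$

> **Algorithm 1: FedRay.** Start from $\theta=z=\theta^0$ and repeat the following epoch.
>
> 1. Obtain $\nabla\ell(\theta)$ by a sweep. Set $a_0=c=\theta+\tau(z-\theta)$ and $q_0(x)=\frac34\langle\nabla\ell(\theta),x-\theta\rangle+\frac\rho2\|x-c\|^2$.
> 2. For $r=0,\dots,J$, set $a_{r+1}=\mathrm{Stage}(a_r,q_r,N_r,B_r)$ and $q_{r+1}=q_r+\frac{3\rho_r}2\|\cdot-a_{r+1}\|^2$.
> 3. Obtain $\nabla h(a_{J+1})$ by a sweep. Set $\hat x=\mathrm{Step}(a_{J+1},\nabla h(a_{J+1}),q_J)$.
> 4. Obtain $G=\frac34\nabla\ell(\theta)+\nabla h(\hat x)$ by a sweep. Set $\tilde z=z-G/(\rho\tau)$.
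> 5. Draw $s$ uniformly from $[\frac12,1]$. Continue with $\theta^+=\theta+s(\hat x-\theta)$ and $z^+=(\tilde z+\frac\tau8\theta^+)/(1+\frac\tau8)$.
>
> **Stage$(x_0,q,N,B)$.** Set $p_0=x_0$. For $t=0,\dots,N-1$, with $\lambda_t=2/(t+2)$:
>
> - set $y_t=(1-\lambda_t)x_t+\lambda_tp_t$ and obtain a batch $v_t$ of size $B$ at $y_t$;
> - set $x_{t+1}=\mathrm{Step}(y_t,v_t,q)$ and $p_{t+1}=p_t+(x_{t+1}-y_t)/\lambda_t$.
>
> Return $x_N$.

*Intuitive Justification.* The variance of $\nabla L_k(y)-\nabla L_k(\theta)$ over $k$ is at most $2L\,D_\ell(y,\theta)$. One cannot replace $L$ by $\delta$ here. For the two Hessians $\begin{pmatrix}L&\pm\delta\\ \pm\delta&\delta^2/L\end{pmatrix}$ and $y-\theta=(0,1)$, the bound is an equality.

In this example, the noise points in a direction of high curvature, where a local minimization suppresses it. For a general loss, that curvature can lie anywhere between $\theta$ and $y$, and it may be absent at $y$. The average (2) brings it to $y$.

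*Key Property of the Surrogates.* The function $h_k^{1-\gamma}$ is convex, and $1/\gamma$ is only logarithmic. The price is a bias proportional to $D_\ell(\theta_*,\theta)$ in each epoch. The preceding epoch produces a negative term of the same form, which cancels it.

### 2.1 Convergence Analysis of FedRay

**Theorem 1.** *Let the $L_k$ be $L$-smooth and satisfy (1), and put $\chi=1+\sqrt m/P$. In the first two cases, let $\theta_*$ minimize $\ell$, let $R\ge\|\theta^0-\theta_*\|$, and let $0<\epsilon\le LR^2/2$. The following expected numbers of rounds suffice.*

- *For convex $L_k$ and $\mu$-strongly convex $\ell$, to reach $E[\ell(\theta)-\ell_*]\le\epsilon$:*
$$\tilde O\Big(\Big(\frac mP+\chi\sqrt{\frac\delta\mu}\Big)\log\frac{LR^2}\epsilon\Big).$$
- *For convex $L_k$, to reach $E[\ell(\theta)-\ell_*]\le\epsilon$:*
$$\tilde O\Big(\frac mP+\chi\sqrt{\frac{\delta R^2}\epsilon}\Big).$$
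- *For nonconvex $L_k$ such that $L_k+\frac\sigma2\|\cdot\|^2$ is convex, $0<\sigma\le L$, to reach $E\|\nabla\ell(\theta)\|^2\le\epsilon$ for $0<\epsilon\le\sigma(\ell(\theta^0)-\inf\ell)<\infty$:*
$$\tilde O\Big(\Big(\frac mP\sigma+\chi\sqrt{\sigma\delta}\Big)\frac{\ell(\theta^0)-\inf\ell}\epsilon\Big).$$

*The hidden factor in the first case is $O(\log^3(8mL/\mu))$. The other cases apply Algorithm 1 to regularized losses. They hide powers of $\log(8mLR^2/\epsilon)$ and $\log(8mL/\sigma)$, respectively.*

The proof is in Appendix A, and the lower bound is in Appendix B.

**FedRay vs. Earlier Methods.** The constant $L$ enters only through logarithms, and the gradients $\nabla L_k(\theta_*)$ do not enter at all. Suppose $\delta\ge m\mu$ and $L\ge\sqrt m\,\delta$. Up to logarithms, the first bound then improves on every earlier row of the table by at least $\min\{m^{1/4},\sqrt{m/P}\}$. When $\delta$ is of order $L$, it matches Katyusha up to logarithms.

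The third bound is useful for small $\sigma$. At $\sigma=L$ it only recovers FedDyn's rate up to logarithms, so we claim no improvement for general nonconvex losses.

## 3 Conclusion

Radial regularization lets a federated method benefit from device convexity and from similarity at once. This determines the strongly convex round complexity of zero-respecting methods under (1), up to logarithms, at every participation level. The result concerns communication only. We assume exact local integration and minimization, our constants are large, and we report no experiments.

## A Proof

### A.1 Strongly Convex Analysis

**Theorem 2.** *Let the $L_k$ be convex and $L$-smooth, let $\ell$ be $\mu$-strongly convex, and let (1) hold with $\delta\ge\mu$. After $I$ epochs of Algorithm 1,*

$$E[\ell(\theta)-\ell_*]\le\tfrac54L\|\theta^0-\theta_*\|^2(1+\tau/8)^{-I}.$$

*Each epoch takes $O(\tau\mathcal T)$ rounds in expectation, where*

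$$\mathcal T=\frac{m\Lambda}P+\Big(1+\frac{\sqrt m\,\Lambda^3}P\Big)\sqrt{\frac\delta\mu}.$$

Taking $I=O(\tau^{-1}\log(LR^2/\epsilon))$ gives the first case of Theorem 1. If $\delta$ was increased to $\mu$, the extra cost is absorbed because $\chi\le2m/P$.

The error bound rests on the potential

$$\Phi(\theta,z)=\ell(\theta)-\ell_*+\frac{3\tau}8D_\ell(\theta_*,\theta)+\Big(1+\frac\tau8\Big)\frac\mu2\|z-\theta_*\|^2 .$$

**Lemma 1.** *Conditionally on $(\theta,z)$, one epoch satisfies $(1+\tau/8)\,E\Phi(\theta^+,z^+)\le\Phi(\theta,z)$.*

**Proof of Theorem 2.** Smoothness gives $\Phi(\theta^0,\theta^0)\le(\frac12+\frac3{16}+\frac9{16})L\|\theta^0-\theta_*\|^2$. Iterating Lemma 1 proves the error bound.

A sweep is unfinished after $t$ rounds with probability at most $me^{-tP/m}$, so its expected length is $O(m\Lambda/P)$. Put $n=4^J$. The stages take

$$\sum_{r=0}^JN_r(\lceil B_r/P\rceil+1)=O\big(\sqrt n+n(J+1)^3\Lambda^2/P\big)$$

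rounds. Since $1/\tau=\sqrt{\alpha/(n\mu)}$, the expected epoch length divided by $\tau$ is

$$O\Big(\sqrt{\frac\alpha\mu}\Big(1+\frac{\sqrt n(J+1)^3\Lambda^2}P+\frac{m\Lambda}{P\sqrt n}\Big)\Big).$$

If $J\ge1$, then $\sqrt n\le\sqrt m/\Lambda^2$ and $J+1\le\Lambda$, so the middle numerator is at most $\sqrt m\Lambda^3$. If $J=0$, it equals $\Lambda^2$. The maximality of $J$ gives $1/\sqrt n\le2\Lambda^2/\sqrt m+2\sqrt{\mu/\alpha}$. The display is therefore $O(\mathcal T)$. ∎

For the rest of this subsection, fix an epoch and condition on $(\theta,z)$. Define

$$\Psi(x)=\int_0^1\omega_0(s)D_\ell(\theta+s(x-\theta),\theta)\,ds,\qquad F=h+q_0 .$$

A uniform $s\in[\frac12,1]$ has density $2$ and mean $\frac34$. Hence

$$F(x)=E_s\,\ell(\theta+s(x-\theta))-\ell(\theta)+\Psi(x)+\frac\rho2\|x-c\|^2.\tag{4}$$

Lemma 1 uses the next two lemmas, whose proofs are deferred.

**Lemma 2.** *The functions $h_k$, $h$ and $\Psi$ are nonnegative, convex and continuously differentiable. Moreover:*

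*(a) $\nabla(h_k-h)$ is $\delta$-Lipschitz.*

*(b) $\frac19h(x)\le\Psi(x)\le\frac14D_\ell(x,\theta)$.*

*(c) For $g\in\{h_1,\dots,h_m,h\}$, all $x,x'$, and $0<\eta\le\gamma/2$,*

$$|\langle\nabla g(x),x'-x\rangle|\le\frac1\eta D_g(x',x)+\frac\eta\gamma g(x),\tag{5}$$

$$g(x')\le\frac32g(x)+\frac3\gamma D_g(x',x).\tag{6}$$

**Lemma 3.** *The point $\hat x$ satisfies*

$$\frac1{2\rho}E\|\nabla F(\hat x)\|^2\le E\Big[\Psi(\hat x)+\frac\rho2\|\hat x-c\|^2\Big].$$

**Proof of Lemma 1.** Let $u=\theta+\tau(\theta_*-\theta)$. We evaluate $\langle G,\hat x-u\rangle$ in two ways.

First, (4) gives $G=E_s[s\nabla\ell(\theta^+)]+\nabla\Psi(\hat x)$. We also have

$$s(\hat x-u)=(1-s\tau)(\theta^+-\theta)+s\tau(\theta^+-\theta_*).$$

Convexity of $\ell$ and the definition of $D_\ell$ therefore give

$$s\langle\nabla\ell(\theta^+),\hat x-u\rangle\ge\ell(\theta^+)-\ell_*-(1-s\tau)(\ell(\theta)-\ell_*)+s\tau D_\ell(\theta_*,\theta^+).$$

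Next, $\langle\nabla\Psi(\hat x),\hat x-u\rangle\ge\Psi(\hat x)-\Psi(u)$. Lemma 2(b) and convexity of $D_\ell(\cdot,\theta)$ give $\Psi(u)\le\frac\tau4D_\ell(\theta_*,\theta)$. Using $s\ge\frac12$, we obtain

$$\langle G,\hat x-u\rangle\ge E_s\Big[\ell(\theta^+)-\ell_*+\frac\tau2D_\ell(\theta_*,\theta^+)\Big]-\Big(1-\frac{3\tau}4\Big)(\ell(\theta)-\ell_*)-\frac\tau4D_\ell(\theta_*,\theta)+\Psi(\hat x).\tag{7}$$

Second, $\hat x-u=(\hat x-c)+\tau(z-\theta_*)$. Since $\nabla F(\hat x)=G+\rho(\hat x-c)$ and $\rho\tau^2=\mu$, expanding squares gives

$$\langle G,\hat x-c\rangle=\frac{\|\nabla F(\hat x)\|^2-\|G\|^2}{2\rho}-\frac\rho2\|\hat x-c\|^2,$$

$$\tau\langle G,z-\theta_*\rangle=\frac{\|G\|^2}{2\rho}+\frac\mu2\big(\|z-\theta_*\|^2-\|\tilde z-\theta_*\|^2\big).$$

Add these identities, compare with (7), and apply Lemma 3:

$$E\Big[\ell(\theta^+)-\ell_*+\frac\tau2D_\ell(\theta_*,\theta^+)+\frac\mu2\|\tilde z-\theta_*\|^2\Big]\le\Big(1-\frac{3\tau}4\Big)(\ell(\theta)-\ell_*)+\frac\tau4D_\ell(\theta_*,\theta)+\frac\mu2\|z-\theta_*\|^2 .$$

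As $\tau\le1$, the right side is at most $\Phi(\theta,z)/(1+\tau/8)$. On the left, strong convexity and the definition of $z^+$ give

$$\frac\tau8D_\ell(\theta_*,\theta^+)+\frac\mu2\|\tilde z-\theta_*\|^2\ge\frac\mu2\Big(\frac\tau8\|\theta^+-\theta_*\|^2+\|\tilde z-\theta_*\|^2\Big)\ge\Big(1+\frac\tau8\Big)\frac\mu2\|z^+-\theta_*\|^2 .$$

So the left side is at least $E\Phi(\theta^+,z^+)$. ∎

Lemma 3 in turn needs a bound for one stage and a bound for the noise in one step.

**Lemma 4.** *Let $H=h+q$ have minimizer $x_H$ and minimum $H_*$. Suppose that $K\ge0$ and $\gamma h(x)\le K+3(H(x)-H_*)$ for all $x$. If $B\ge96N/\gamma^2$, then $x_N=\mathrm{Stage}(x_0,q,N,B)$ satisfies*

$$E[H(x_N)-H_*]\le\frac{4\alpha\|x_0-x_H\|^2}{N^2}+\frac{32NK}{\gamma^2B}.$$

**Lemma 5.** *Fix $y$ and $q$. Let $v$ be a batch of size $B\ge16/\gamma$ at $y$, and let $x=\mathrm{Step}(y,v,q)$. Then*

$$E\langle\nabla h(y)-v,x-y\rangle\le\frac{16}{\gamma B}Eh(x)+\frac{4\delta}BE\|x-y\|^2 .$$

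We now prove the four remaining lemmas, each before it is needed.

**Proof of Lemma 2.** Note that $\beta\le1/16$. Differentiating $W$ twice gives

$$8\omega_0(s)=\beta(1+\beta)s^{-2-\beta}+2\beta(1-\beta)s^{-1-\beta}+(2-\beta)(1-\beta)s^{-\beta}.$$

The three coefficients are positive and sum to $2$. Hence

$$\omega_0\ge\tfrac14,\qquad \omega_0\le\omega\le9\omega_0,\qquad \tfrac\beta8s^{-\beta}\le s^2\omega_0(s)\le\tfrac14s^{-\beta}.\tag{8}$$

In particular, $\int_0^1s^2\omega(s)\,ds\le\frac7{12}+\frac4{15}<1$. Together with smoothness, this shows that the integrals converge and may be differentiated under the integral sign. It also proves (a). Nonnegativity and convexity are inherited from the integrands.

Since $W(1)=W'(1)=0$, integration by parts gives $\int_r^1(s-r)\omega_0(s)\,ds=W(r)$ and

$$V(r):=\int_r^1s\,\omega_0(s)\,ds=W(r)-rW'(r)=\tfrac18r^{-\beta}(1-r)\big(1+r+\beta(1-r)\big).$$

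Thus $V(r)\le\frac{1+\beta}8r^{-\beta}$ and $V(r)\le\frac14r^{-\beta}(1-r)$.

*(b)* The lower bound follows from $\omega\le9\omega_0$. For the upper bound, put $\kappa=L/\mu$. Convexity, smoothness and strong convexity give

$$D_\ell(\theta+s(x-\theta),\theta)\le\min\{s,\kappa s^2\}\,D_\ell(x,\theta).$$

Split the integral at $s_0=1/(8\kappa)$, where $s_0^{-\beta}=e^{1/8}$. The coefficient of $D_\ell(x,\theta)$ is at most

$$V(s_0)+\frac{\kappa s_0^{1-\beta}}{4(1-\beta)}\le e^{1/8}\Big(\frac{17}{128}+\frac1{30}\Big)<\frac14 .$$

*(c)* Translate so that $\theta=0$. Then $g(x)=\int_0^1\omega(s)D_f(sx,0)\,ds$ for a convex $L$-smooth function $f$.

We may assume $f\in C^2$. Indeed, Gaussian mollification preserves convexity and $L$-smoothness. As the mollification vanishes, $g$ and $\nabla g$ converge pointwise by dominated convergence, so (5) and (6) pass to the limit.

Let $\bar W(r)=\int_r^1(s-r)\omega(s)\,ds$ and $\bar V(r)=\int_r^1s\,\omega(s)\,ds$. Then $\bar W\ge W$ and $\bar V\le9V$. By (8) and $\gamma=\beta/324$,

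$$\gamma\bar V(r)^2\le\frac\beta{64}r^{-2\beta}(1-r)^2\le r^2\omega(r)\bar W(r).\tag{9}$$

Put $A_r=\nabla^2f(rx)\succeq0$. Taylor's formula and Fubini's theorem give

$$g(x)=\int_0^1\bar W(r)\,x^\top A_rx\,dr,\qquad\nabla g(x)=\int_0^1\bar V(r)A_rx\,dr,\qquad\nabla^2g(x)=\int_0^1r^2\omega(r)A_r\,dr .$$

Apply Cauchy–Schwarz to each form $A_r$, then (9), then Cauchy–Schwarz to the integral. This yields

$$\gamma\langle\nabla g(x),u\rangle^2\le g(x)\;u^\top\nabla^2g(x)u\qquad\text{for all }u.$$

Hence $(g+\varepsilon)^{1-\gamma}$ has a positive semidefinite Hessian for every $\varepsilon>0$.

Write $t=\langle\nabla g(x),x'-x\rangle$. Take the tangent inequality of $(g+\varepsilon)^{1-\gamma}$ at $x$, multiply it by $(g(x)+\varepsilon)^\gamma$, and let $\varepsilon\to0$:

$$g(x)+(1-\gamma)t\le g(x')^{1-\gamma}g(x)^\gamma .$$

For $|\zeta|\le\gamma/2$, multiply by $1+\zeta$ and use the weighted AM–GM inequality:

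$$(1+\zeta)\big(g(x)+(1-\gamma)t\big)\le(1-\gamma)g(x')+\gamma(1+\zeta)^{1/\gamma}g(x).$$

Taylor's theorem and $e^{1/2}<2$ give $\gamma(1+\zeta)^{1/\gamma}\le\gamma+\zeta+(1-\gamma)\zeta^2/\gamma$. Substituting and dividing by $1-\gamma$, we get

$$\zeta t\le D_g(x',x)+\zeta^2g(x)/\gamma .$$

Taking $\zeta=\pm\eta$ proves (5). Finally, (6) follows from $g(x')=g(x)+t+D_g(x',x)$ and (5) with $\eta=\gamma/2$. ∎

**Proof of Lemma 5.** Let $i=i_1$. Replace $i$ by an independent uniform index $i'$, keeping the other indices and the solving device $j$. Call the resulting point $x'$. Then $x$ is independent of $i'$, $x'$ is independent of $i$, and $x$ and $x'$ have the same law. Put

$$Z=\langle\nabla h_{i'}(y)-\nabla h_i(y),x-x'\rangle .$$

By symmetry among the $B$ indices, and then between $i$ and $i'$,

$$E\langle\nabla h(y)-v,x-y\rangle=E\langle\nabla h_{i'}(y)-\nabla h_i(y),x\rangle=\tfrac12EZ.\tag{10}$$

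Let $S_k=D_{h_k}(x,x')+D_{h_k}(x',x)$. Subtract the optimality conditions of (3) for $x$ and $x'$, and take the inner product with $x-x'$. This gives $Z/B\ge S_j+\alpha\|x-x'\|^2$. By Lemma 2(a), $S_k\le S_j+2\delta\|x-x'\|^2$. Since $\alpha=3\delta$,

$$S_k+\delta\|x-x'\|^2\le Z/B\qquad\text{for every }k.\tag{11}$$

The map $\nabla h_{i'}-\nabla h_i$ is $2\delta$-Lipschitz, and $\nabla h_i$ is monotone. Therefore

$$\begin{aligned}Z&\le\langle\nabla h_{i'}(x)-\nabla h_i(x),x-x'\rangle+2\delta\|x-y\|\,\|x-x'\|\\ &\le\langle\nabla h_{i'}(x),x-x'\rangle+\langle\nabla h_i(x'),x'-x\rangle+2\delta\|x-y\|\,\|x-x'\|.\end{aligned}$$

Apply (5) with $\eta=8/B$ to the first two terms, and Young's inequality to the third:

$$Z\le\frac B8(S_{i'}+S_i)+\frac{B\delta}4\|x-x'\|^2+\frac8{\gamma B}\big(h_{i'}(x)+h_i(x')\big)+\frac{4\delta}B\|x-y\|^2 .$$

By (11), the first two terms sum to at most $Z/2$. By independence, $Eh_{i'}(x)=Eh_i(x')=Eh(x)$. Taking expectations and using (10) completes the proof. ∎

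**Proof of Lemma 4.** Consider one step $x=\mathrm{Step}(y,v,q)$, conditionally on the past. The model

$$M(u)=h(y)+\langle v,u-y\rangle+D_{h_j}(u,y)+q(u)$$

is convex, and $EM(u)=H(u)$ for each fixed $u$. The point $x$ minimizes $M+\frac\alpha2\|\cdot-y\|^2$, so

$$M(x)+\frac\alpha2\|x-y\|^2+\frac\alpha2\|u-x\|^2\le M(u)+\frac\alpha2\|u-y\|^2.\tag{12}$$

By Lemma 2(a),

$$H(x)\le M(x)+\langle\nabla h(y)-v,x-y\rangle+\frac\delta2\|x-y\|^2.\tag{13}$$

Combine (12), (13) and Lemma 5. Since $\delta/2+4\delta/B\le\alpha/2$,

$$E\Big[H(x)+\frac\alpha2\|u-x\|^2\Big]\le H(u)+\frac\alpha2\|u-y\|^2+\frac{16}{\gamma B}Eh(x).\tag{14}$$

At step $t$, take $u=(1-\lambda_t)x_t+\lambda_tx_H$. Then $u-y_t=\lambda_t(x_H-p_t)$ and $u-x_{t+1}=\lambda_t(x_H-p_{t+1})$. Convexity gives $H(u)-H_*\le(1-\lambda_t)(H(x_t)-H_*)$.

Put $d_t=E[H(x_t)-H_*]$ and $w_t=(t+1)^2/4$. We have $\lambda_t^{-2}=w_{t+1}$, $(1-\lambda_t)\lambda_t^{-2}\le w_t$ and $\lambda_0=1$. Dividing (14) by $\lambda_t^2$ and summing gives, for $1\le t\le N$,

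$$w_td_t\le\frac\alpha2\|x_0-x_H\|^2+\frac{16}{\gamma^2B}\sum_{i=1}^tw_i(K+3d_i).$$

Let $U=\max_{1\le t\le N}w_td_t$. It is finite because a stage has finitely many outcomes. The condition on $B$ gives

$$U\le\frac\alpha2\|x_0-x_H\|^2+\frac{16Nw_NK}{\gamma^2B}+\frac U2 .$$

The lemma follows from $d_N\le U/w_N$. ∎

**Proof of Lemma 3.** Let $F_r=h+q_r$. It is $\rho_r$-strongly convex, and $F=F_0\le F_1\le\dots\le F_J$. Let $x^\circ$ minimize $F$, and define

$$\Gamma=\gamma h(x^\circ)+\frac\rho2\|x^\circ-c\|^2,\qquad\Delta_r=F_r(a_{r+1})-\min F_r,\qquad\Delta_{-1}=\Gamma .$$

Since $F_{r+1}(a_{r+1})=F_r(a_{r+1})$,

$$\min F_r\le\min F_{r+1}\le\min F_r+\Delta_r.\tag{15}$$

*Errors of the stages.* We have $\frac{\rho_r}2\|a_r-\arg\min F_r\|^2\le\Delta_{r-1}$. For $r\ge1$ this follows from strong convexity and (15), and for $r=0$ from the definition of $\Gamma$. Also,

$$D_h(x,x^\circ)\le F(x)-\min F\le F_r(x)-\min F_r+\sum_{0\le i<r}\Delta_i .$$

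By (6), Lemma 4 therefore applies to stage $r$, conditionally on the earlier stages, with $K=\frac32\Gamma+3\sum_{0\le i<r}\Delta_i$. Inserting $N_r$ and $B_r$ gives

$$E\Delta_r\le2^{-9}E\Delta_{r-1}+\frac{2^{-11}\,4^{-r}}{(J+1)^2}\Big(\frac32\Gamma+3\sum_{0\le i<r}E\Delta_i\Big).\tag{16}$$

We claim that

$$E\Delta_r\le b_r:=2^{-9}\,\Gamma\,4^{-r}\big(4^{-r}+(J+1)^{-2}\big)\qquad(0\le r\le J).$$

For $r=0$, this is immediate from (16). For $r\ge1$, use induction. Since $\sum_ib_i\le\Gamma/6$, the last bracket in (16) is at most $2\Gamma$, so the second term is at most $b_r/2$. Since $b_{r-1}\le16b_r$, the first term is at most $b_r/32$. This proves the claim.

*Gradient at $\hat x$.* Step 3 of Algorithm 1 uses $y=a_{J+1}$ and $v=\nabla h(y)$. Inequalities (12) and (13) with $u=y$ give

$$F_J(\hat x)+\tfrac56\alpha\|\hat x-y\|^2\le F_J(y)=\min F_J+\Delta_J.\tag{17}$$

The optimality condition of (3) and Lemma 2(a) give $\|\nabla F_J(\hat x)\|\le\frac43\alpha\|\hat x-y\|$. Since $\alpha=\rho_J$, it follows that $\|\nabla F_J(\hat x)\|^2\le3\rho_J\Delta_J$.

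For $r<J$, (15) and (17) give

$$\min F_r+\frac{3\rho_r}2\|\hat x-a_{r+1}\|^2\le F_{r+1}(\hat x)\le F_J(\hat x)\le\min F_r+\sum_{i=r}^J\Delta_i .$$

As $\sum_{i\ge r}b_i\le\frac43b_r$, we get $E\|3\rho_r(\hat x-a_{r+1})\|^2\le8\rho_rb_r$. Now put

$$\xi=\nabla F(\hat x)=\nabla F_J(\hat x)-\sum_{r=0}^{J-1}3\rho_r(\hat x-a_{r+1}).$$

Minkowski's inequality gives

$$\sqrt{E\|\xi\|^2}\le\sum_{r=0}^J\sqrt{8\rho_rb_r}\le\frac{\sqrt{\rho\Gamma}}8\sum_{r=0}^J\Big(2^{-r}+\frac1{J+1}\Big)\le\frac38\sqrt{\rho\Gamma}.$$

In particular, $5E\|\xi\|^2/\rho\le\Gamma$.

*Replacing $x^\circ$ by $\hat x$.* Strong convexity gives $\|\hat x-x^\circ\|\le\|\xi\|/\rho$. Hence

$$D_h(x^\circ,\hat x)\le D_F(x^\circ,\hat x)\le\langle\xi,\hat x-x^\circ\rangle\le\|\xi\|^2/\rho,$$

$$\frac\rho2\|x^\circ-c\|^2\le\rho\|\hat x-c\|^2+\|\xi\|^2/\rho .$$

By (6) and Lemma 2(b),

$$\gamma h(x^\circ)\le\tfrac{27}2\gamma\Psi(\hat x)+3\|\xi\|^2/\rho\le2\Psi(\hat x)+3\|\xi\|^2/\rho .$$

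Thus $\Gamma\le2\Psi(\hat x)+\rho\|\hat x-c\|^2+4\|\xi\|^2/\rho$. Taking expectations and using $5E\|\xi\|^2/\rho\le\Gamma$ proves the lemma. ∎

### A.2 Convex Analysis

Add $\frac\mu2\|\cdot-\theta^0\|^2$ to every loss, with $\mu=\epsilon/R^2$. This leaves (1) unchanged. The minimizer of the regularized global loss is within distance $R$ of $\theta^0$, and its value is at most $\ell_*+\epsilon/2$. Apply the strongly convex case with accuracy $\epsilon/2$. Since the regularized loss dominates $\ell$, this proves the second case of Theorem 1. ∎

### A.3 Nonconvex Analysis

We use the standard proximal point reduction. Given $\theta^t$, add $\sigma\|\cdot-\theta^t\|^2$ to every loss. The new losses are $\sigma$-strongly convex and $3L$-smooth, and they satisfy (1). Let $\ell_t$ be their average, let $\bar\theta^t$ be its minimizer, and put $r_t=\|\theta^t-\bar\theta^t\|$.

Run Algorithm 1 from $\theta^t$. By Theorem 2, $\tilde O(m/P+\chi\sqrt{\delta/\sigma})$ expected rounds give $\theta^{t+1}$ such that, conditionally on $\theta^t$,

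$$E[\ell_t(\theta^{t+1})-\min\ell_t]\le\frac{\sigma^3}{4L^2}r_t^2 .$$

Since $\min\ell_t\le\ell(\theta^t)-\frac\sigma2r_t^2$, we have $E\ell(\theta^{t+1})\le\ell(\theta^t)-\frac\sigma4r_t^2$. Since $\|\nabla\ell(\bar\theta^t)\|=2\sigma r_t$, smoothness of $\ell$ and strong convexity of $\ell_t$ give

$$E\|\nabla\ell(\theta^{t+1})\|^2\le8\sigma^2r_t^2+2L^2E\|\theta^{t+1}-\bar\theta^t\|^2\le9\sigma^2r_t^2 .$$

Summing over $t$, a uniformly chosen $\theta\in\{\theta^1,\dots,\theta^Q\}$ satisfies

$$E\|\nabla\ell(\theta)\|^2\le36\sigma(\ell(\theta^0)-\inf\ell)/Q .$$

Taking $Q=\lceil36\sigma(\ell(\theta^0)-\inf\ell)/\epsilon\rceil$ proves the third case of Theorem 1. ∎

## B Extended Discussion

### B.1 A Matching Lower Bound

We adapt the chain constructions of Arjevani & Shamir (2015) and Wang (2026) to condition (1) and random participation.

Consider quadratic losses and $\theta^0=0$. Initially, no coordinate is *discovered*. An active device $k$ discovers every coordinate that is connected, in the sparsity graph of $\nabla^2L_k$, to the support of $\nabla L_k(0)$ or to a coordinate discovered in an earlier round. A method is *zero-respecting* if its messages and output are supported on discovered coordinates. It may stop at any stopping time $T$.

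This class allows any number of local gradient and proximal steps, and it contains FedDyn. It also contains FedRay, because for quadratic losses $h_k$ is a constant multiple of $D_{L_k}(\cdot,\theta)$.

**Theorem 3.** *Let $m\ge2$, $\mu,\delta>0$ and $0<\epsilon\le1/4$. Suppose a zero-respecting method guarantees $E[\ell(\theta)-\ell_*]\le\epsilon\frac\mu2\|\theta_*\|^2$, in every dimension, for all quadratic losses with $\mu I\preceq\nabla^2L_k\preceq(\mu+\delta)I$. All such losses satisfy (1), and on one such instance*

$$ET=\Omega\Big(\frac mP+\Big(1+\frac{\sqrt m}P\Big)\sqrt{\frac\delta\mu}\,\log\frac1\epsilon\Big).$$

**Proof.** Fix an integer $1\le g\le m/2$ and put $a=g\delta/(2m)$. Let $\nu\in(0,1)$ solve $a(1-\nu)^2=\mu\nu$, and choose $d\ge2$ with $\nu^{2d}\le\epsilon$. Define

$$\phi_1=(x_1-1)^2,\qquad\phi_i=(x_i-x_{i-1})^2\quad(2\le i\le d),\qquad\phi_{d+1}=(1-\nu)x_d^2 .$$

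Every device holds $\frac\mu2\|x\|^2$. In addition, $g$ devices hold $\frac\delta4\sum_{i\text{ odd}}\phi_i$, and $g$ other devices hold $\frac\delta4\sum_{i\text{ even}}\phi_i$. Terms of equal parity involve disjoint coordinates, so the Hessian bounds hold. The global loss is $\frac\mu2\|x\|^2+\frac a2\sum_i\phi_i$, and its gradient vanishes at $\theta_*=(\nu,\nu^2,\dots,\nu^d)$.

The discovered coordinates always form an initial segment. A round extends this segment by at most one coordinate, and only if a holder of the next term is active. Given the past, this has probability at most $p=\min\{1,gP/m\}$. The final number $N$ of discovered coordinates therefore satisfies $EN\le p\,ET$.

Strong convexity gives

$$\ell(\theta)-\ell_*\ge\frac\mu2\sum_{N<i\le d}\nu^{2i}\ge\frac\mu2\|\theta_*\|^2(\nu^{2N}-\nu^{2d}).$$

By Jensen's inequality, $\nu^{2pET}\le2\epsilon$. Since $\log(1/\nu)\le\nu^{-1/2}-\nu^{1/2}=\sqrt{\mu/a}$, we obtain

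$$ET\ge\frac1{2p}\sqrt{\frac{g\delta}{2m\mu}}\,\log\frac1{2\epsilon}.$$

The choice $g=1$ gives the term with $\sqrt m/P$, and $g=\lfloor m/2\rfloor$ gives the term with $1$.

Finally, if $N=0$, the output is $0$ and its error is at least $\frac\mu2\|\theta_*\|^2$. Hence $\Pr(N=0)\le\epsilon$ and $EN\ge\frac34$. For $g=1$, this gives $ET\ge3m/(4P)$. The largest of the three bounds is at least a third of their sum. ∎
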